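# A Rate–Latency–Capacity Trilemma for Transaction Processing in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain divides its state among $s$ shards so that no shard has to execute every transaction. Recent schedulers combine near-optimal adversarial injection rates with low latency, but they let a leader shard execute any number of non-conflicting transactions in one round. We study what is possible when each shard executes at most $w$ transactions per round. Transactions access at most $k$ shards, messages take at most $d$ rounds, and the adversary has rate $\rho$ and burstiness $b\ge2$. As in earlier work, planning and message size are not charged. Define

$$R(L)=\min\left\{\frac1{\min\{k,\sqrt s\}},\ \ \frac ws\min_{2\le j\le k}\ j\left(\frac Ld\right)^{1/(j-1)}\right\}.\tag{1}$$

We give a scheduler with latency at most $L$ whenever $\rho+b/L\le cR(L)$ and $L\ge Cd\log^2s$. Conversely, suppose that every message takes $d$ rounds. Then any serializable scheduler that treats transactions as black boxes and guarantees latency $L\ge d$ requires $\rho+b/L\le C\big(R(L)+\log s\log\log s/d\big)$. This holds even with speculation, duplicate execution and knowledge of future injections. The constants $c$ and $C$ are absolute, so the bounds match whenever $R(L)$ dominates the additive term. In this range, for fixed $k$ and constant burstiness, the optimal latency at rate $\rho$ is $\Theta\big(d(\rho s/w)^{k-1}\big)$.

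## 1 Introduction

Sharding aims to process transactions at a high rate and with low latency, while each shard does a small part of the work. Cross-shard transactions put these goals in tension. Such a transaction needs the current state of several shards, and the next conflicting transaction needs its result.

Adhikari, Busch and Kowalski [1] introduced an adversarial model for this problem. In any $t$ rounds, at most $\rho t+b$ new transactions access each shard. Write $\kappa=\min\{k,\sqrt s\}$. Conflicts alone limit the stable rate to $O(1/\kappa)$. The distributed scheduler of [1] pays a message delay between conflicting transactions, and its rate is smaller by a factor of order $d\log^2s$.

In [2], the same authors remove the factor $d$. A leader fetches the account states, executes a batch locally, and returns the results. The leader is charged one round per color class of the conflict graph, although a class can contain $\lfloor s/k\rfloor$ transactions. One shard may therefore do the work of the whole system. This can also happen in the multi-leader scheduler, when transactions span the network.

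We ask whether these guarantees survive when execution is divided among the shards. We show that the rate survives, up to a constant, but the latency does not. For fixed $k$ and sufficiently large $d$, processing $P$ times the load that one shard can execute costs latency $\Theta(dP^{k-1})$.

| | Work of a shard per round | Injection rate | Latency |
|---|---|---|---|
| Distributed [1] | one subtransaction | $\Omega\big(1/(\kappa d\log^2s)\big)$ | $O(b\kappa d\log^2s)$ |
| Single leader [2] | a color class | $\Omega(1/\kappa)$ | $O(b\kappa+d)$ |
| Multiple leaders [2] | a color class | $\Omega\big(1/(\kappa\log D\log s)\big)$ | $O\big((b\kappa+d)\log D\log s\big)$ |
| Scheduler (Thm. 4.6) | $w$ transactions | $\rho+b/L\le cR(L)$ suffices | $L\ge Cd\log^2s$ |
| Limit (Thm. 5.6) | $w$ transactions | $\rho+b/L\le C\big(R(L)+\frac{\log s\log\log s}{d}\big)$ is necessary | $L\ge d$ |

*Table 1. Comparison with previous work. Here $D$ is the diameter of the shard graph. The last row assumes black-box transactions and delay $d$ between all shards.*

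**Contributions.** All our impossibility results concern serializable schedulers that treat transactions as black boxes, as formalized in Section 3.

- **A scheduler for every capacity.** We give an event-driven, partially synchronous scheduler that attains rate $\Omega(R(L))$ at every latency $L\ge Cd\log^2s$. It does not know $\rho$, $b$ or $L$ (Theorem 4.6).
- **A matching limit.** On the network with uniform delay $d$, no scheduler improves on this by more than a constant factor and an additive $O(\log s\log\log s/d)$ (Theorem 5.6). For fixed $k,b$ and $d\gg\log s\log\log s$, the single-leader guarantees of [2] therefore require $w=\Omega(s)$.
- **Exponential latency for large transactions.** On the same network, let $w=1$, $k\ge\sqrt s$, $b=2$ and $d\gg\sqrt s\log s\log\log s$. At a small constant fraction of the optimal rate, the optimal latency is $d\cdot2^{\Theta(\sqrt s)}$ (Corollary 5.7).
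- **Other networks.** Consider a network of polynomial growth, such as a grid, and fix $k$. Polylogarithmic capacity and inverse polylogarithmic rate force latency $s^{k-1}/\mathrm{polylog}(s)$ (Corollary 5.8).
- **The low-latency regime.** On the uniform network, for fixed $k$ and $\varepsilon>0$ and for $36\le L/d\le(s^{1-\varepsilon}/(wd))^{k-1}$, the optimal rate is $\Theta(\min\{1,\log(2wd)/d\})$ (Theorem 6.1). In this range the factor $1/d$ of [1] can be improved by a logarithm and no more.

**Paper Organization.** Section 2 discusses related work, and Section 3 defines the model. Section 4 presents the scheduler, and Section 5 proves the limits. Section 6 treats the low-latency regime. Section 7 concludes.

## 2 Related Work

The injection model comes from adversarial queuing theory [4]. Busch, Chlebus, Kowalski and Poudel [5] applied it to transactional memory. We reuse their $O(1/\kappa)$ limit and their coloring bound, both carried over to sharding in [1]. Leaders that fetch account states appear in [2] and, with a competitive analysis, in [3]. Neither paper bounds the number of transactions that such a leader executes in a round. Avarikioti et al. [6] prove limits on sharding that arise from security, storage and bandwidth, rather than from message delay.

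Papadimitriou and Yannakakis [7] studied scheduling with communication delays and duplication. Lemma 5.1 adapts their ancestor count. Maiti et al. [8] show that duplication can be removed at a polylogarithmic cost. In those works the precedence order is given, whereas a transaction scheduler chooses it. Our Lemma 5.2 handles all orders and all duplication, with only a constant loss in the leading term.

Bounding what a processor can compute from few inputs is a classical technique [9]. Exponents such as $k-1$ also arise in replication bounds for MapReduce [10], where the inputs are read-only. Splitting a batch into groups that run without communication is used in stochastic optimization [11] and in databases [12]. We are not aware of an earlier worst-case characterization of rate in terms of latency and capacity for serializable transactions.

Our scheduler plants a random object and resamples it conditionally on an observation. This idea is used by Mossel, Niles-Weed, Sun and Zadik [13], building on the planting method of [14]. Scheduling by local resampling of conflict-free sets is familiar from wireless networks [15].

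## 3 Technical Preliminaries

There are $s\ge4$ shards, identified with $[s]=\{1,\dots,s\}$. As in [1, 2], internal Byzantine consensus lets each shard act as one reliable process. Logarithms are base 2.

**Transactions.** We call the state held by shard $v$ *object* $v$. A transaction $T$ reads and updates a declared nonempty set $A(T)\subseteq[s]$ of objects. Its *size* is $|A(T)|\le k$, where $2\le k\le s$. Two transactions *conflict* if their access sets meet. The *congestion* of a set of transactions is the largest number of them that access one object.

A transaction *commits* when all shards in $A(T)$ have appended its result to their ledgers. The result may be an application-level abort. The ledgers must agree with a serial execution, whose order the scheduler may choose.

**Communication Model.** Time is measured in rounds. A message sent at the end of round $t$ is available by the start of round $t+d$. The integer $d\ge1$ includes the consensus needed to send a message or append a batch, and corresponds to $\mathfrak D$ in [2]. Under partial synchrony, we follow [2]: rounds are counted from the global stabilization time, and earlier transactions belong to the initial burst.

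For the impossibility results, delays are given exactly by an integer metric $\delta$ on the shards. In the *uniform network*, $\delta(p,p')=d$ for all $p\ne p'$. A scheduler that is promised only the delay bound $d$ must work on this network.

**Execution Capacity.** In one round, a shard can execute at most $w$ transactions, where $w\ge1$ is an integer. It does so on states that it holds at the start of the round. Any shard may execute any transaction, repeatedly and on speculative states. Planning and message size are not charged.

An execution of $T$ is *valid* if its inputs are the states that $T$ reads in the serial order. Treating transactions as black boxes means obeying two rules.

- **(E1)** A transaction has a valid execution no later than the round in which it commits.
- **(E2)** Suppose that shard $p$ validly executes $T$ in round $t$, and that $T'$ immediately precedes $T$ on one of its objects. Then some shard $p'$ validly executes $T'$ in a round $t'<t$ with $t'+\delta(p',p)\le t$.

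These rules are forced when nothing is known about the transaction code.

**Lemma 3.1.** *Let states be $\beta$-bit words. Let each transaction be an independent uniformly random function of its input states, and let an execution be one query to that function. Fix the access sets and a finite time horizon. For any protocol, the probability that all transactions commit correctly within the horizon while (E1) or (E2) fails is $O(2^{-\beta})$ as $\beta\to\infty$.*

*Proof.* The *true query* of $T$ is its query on the states that precede it in the ledgers. A *use* is a word that a shard places in a query or appends to its ledger. The numbers of queries and uses are bounded independently of $\beta$.

Fix a use by its shard, round and position, and sample the functions lazily. First answer the queries in the causal past of the use, which determines the word. Then answer the other queries of the run in time order, and finally the true queries. A query not made in that causal past receives a uniform answer, which contains the word with probability at most $k2^{-\beta}$.

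By a union bound, except with probability $O(2^{-\beta})$, an output word of a true query is used only where that query lies in the causal past. For appended words this gives (E1). For the inputs of true queries it gives (E2). ∎

**Adversarial Model.** In any $t$ consecutive rounds, the adversary injects transactions of congestion at most $\rho t+b$, where $b\ge2$. Their home shards are arbitrary. A scheduler has *latency* $L$ if every transaction commits within $L$ rounds of its injection. In that case at most $\rho L+b$ pending transactions access each shard, so the system is stable.

The function $R$ in (1) is nondecreasing, and

$$R(\alpha L)\ge\alpha R(L)\qquad(0<\alpha\le1).\tag{2}$$

## 4 Event-Driven Scheduler with Bounded Capacity

**High-level Idea.** We lend each object to a worker shard, let the workers run for $d$ rounds without communicating, and then return the objects. The difficulty is to choose the placement. A uniformly random placement on $g$ workers brings a given set of $k$ objects together with probability $g^{1-k}$. This is adequate for diffuse workloads, but too rare for access sets that are requested often.

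We instead draw a random conflict-free set of transactions, and choose a random placement that brings together the objects of each of them. We then keep the placement fixed and resample the conflict-free set in every round. All $d$ sets have the same distribution, and repetitions among them are rare. Thus a placement built for one round supplies $d$ rounds of work.

**Algorithm Details.** A *placement* is a map $\pi:[s]\to[s]$. A transaction is *local* if $\pi$ is constant on its access set, and this value is its *worker*. A *stage* consists of a placement and conflict-free sets $Y_1,\dots,Y_d$ of local transactions, with at most $w$ transactions per worker in each $Y_t$. The stage *covers* $Y_1\cup\dots\cup Y_d$.

One shard acts as coordinator. In this role it sees only access sets and executes nothing.

> **Algorithm 1: Bounded-Capacity Scheduler**
>
> *Home shard, upon a new transaction $T$:* send $A(T)$ to the coordinator.
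>
> *Coordinator, when its queue is nonempty and no epoch is running:*
> 1. Start an epoch with the whole queue as its batch. Let $\Delta$ be the congestion of the batch.
> 2. Take the least integer $n\ge\log^2s$ with $\Delta\le nd\,R(nd)$.
> 3. Cover the batch by $O(n)$ stages, using Lemma 4.4. Keep only the first occurrence of each transaction, and broadcast the plan.
> 4. End the epoch when all shards have acknowledged.
>
> *Shard $v$, upon receiving the plan:* send each of its transactions in the batch to its worker. Then, for each stage in order:
> 1. Send object $v$ to $\pi(v)$.
> 2. Wait for the objects in $\pi^{-1}(v)$ and the assigned transactions. Execute the assigned parts of $Y_1,\dots,Y_d$, one per round. Return the objects and results.
> 3. When object $v$ returns, append its results to the ledger.
>
> After the last stage, acknowledge to the coordinator.

The stages are built with the following procedure.

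> **Algorithm 2: RandomStage$(\mathcal T,g,q)$**
>
> 1. Draw a conflict-free set $X_1\subseteq\mathcal T$ with probability proportional to $q^{|X_1|}$.
> 2. For each $T\in X_1$, place all of $A(T)$ on a uniform worker in $[g]$. Place each remaining object on a uniform worker in $[g]$. These choices are independent, and define $\pi$.
> 3. Put $\lambda_T=qg^{|A(T)|-1}$. For $t=2,\dots,d$, obtain $X_t$ from $X_{t-1}$ by visiting the local transactions in a fixed order. On visiting $T$, remove it if present. Then, if it conflicts with no current member, insert it with probability $\lambda_T/(1+\lambda_T)$.
> 4. Obtain $Y_t$ from $X_t$ by discarding the transactions of every worker that has more than $w$ of them.

### 4.1 Analysis of Algorithms 1 and 2

**Lemma 4.1.** *Let $\mathcal T$ consist of $N$ transactions of size at most $j$, with congestion at most $\Delta$. Suppose that $g\in[s]$ and*

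$$qj\Delta\le\tfrac14,\qquad qN\le\tfrac13wg,\qquad qg^{j-1}\le\tfrac1d.$$

*Then Algorithm 2 covers each $T\in\mathcal T$ with probability at least $qd/4$.*

*Proof.* Consider the pairs $(X,\pi)$ in which $X$ is conflict-free and all its members are local under $\pi:[s]\to[g]$. A given $X$ is compatible with exactly $g^{\,s-\sum_{T\in X}(|A(T)|-1)}$ placements, and step 2 chooses uniformly among them. Hence $(X_1,\pi)$ has the distribution

$$\mu(X,\pi)\ \propto\ \prod_{T\in X}\lambda_T .$$

Each visit in step 3 resamples the membership of one transaction from its conditional distribution under $\mu$. Therefore every pair $(X_t,\pi)$ has distribution $\mu$.

Any transaction belongs to $X_1$ with probability at most $q$, even conditionally on the membership of all the others. Adding $T$ is a bijection from the conflict-free sets with no member meeting $A(T)$ to those containing $T$. Thus

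$$\Pr[T\in X_1]=q\Pr[\text{no member of }X_1\text{ meets }A(T)]\ge q(1-qj\Delta)\ge\tfrac34q .$$

Given $T\in X_1$, the expected number of other members with the same worker is at most $qN/g\le w/3$. By Markov's inequality, $T$ is discarded with conditional probability at most $1/3$. Consequently $\Pr[T\in Y_t]\ge q/2$ for every $t$.

Whatever the history, a later visit inserts $T$ with probability at most $\lambda_T\le1/d$. It follows that

$$\Pr[T\in Y_t\text{ and }T\notin X_{t'}\text{ for all }t'>t]\ge\frac q2\left(1-\frac{d-t}{d}\right)=\frac{qt}{2d}.$$

These events are disjoint for $t=1,\dots,d$. Their probabilities sum to at least $qd/4$. ∎

Small remainders are given to a single worker.

**Lemma 4.2.** *A set of $N$ transactions of size at most $j$ and congestion at most $\Delta$ can be covered by $\lceil(\chi+N/w)/d\rceil$ stages, where $\chi=\min\{j,2\sqrt s\}\Delta$.*

*Proof.* Greedy coloring of the conflict graph uses at most $j\Delta$ colors. Alternatively, as in [5], give a separate color to each of the at most $\sqrt s\Delta$ transactions larger than $\sqrt s$, and color the rest greedily with $\sqrt s\Delta$ colors. Split each color class into sets of at most $w$ transactions. This gives at most $\chi+N/w$ sets. Place all objects on one worker, and take $d$ sets per stage. ∎

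For $j\ge2$ and $z>0$, call a set of transactions *$(j,z)$-light* if its transactions have size at most $j$, its congestion is at most $zd/j$, and it has at most $wd\,z^{j/(j-1)}$ members.

**Lemma 4.3.** *A $(j,z)$-light set can be covered by $O\big(z+(4j\log s)^{j/(j-1)}\big)$ stages.*

*Proof.* Suppose first that $z\ge4j\log s$. Let the set have $N$ members, and put

$$\Delta=\frac{zd}j,\qquad g=\min\{s,\lfloor z^{1/(j-1)}\rfloor\},\qquad q=\frac1{6zd}.$$

We have $N\le2wdzg$. If $g=s$, this follows from $N\le s\Delta$. Otherwise it follows from lightness. The hypotheses of Lemma 4.1 therefore hold, and a random stage covers each transaction with probability at least $\theta=1/(24z)$.

Draw $m=\lceil96z\rceil$ independent stages, so that $m\theta\ge4$. We claim that the uncovered set is $(j,z/2)$-light with probability at least $1/2$.

*Number of transactions.* By Markov's inequality, more than $N/4$ transactions remain with probability at most $4e^{-4}<0.08$. Also $N/4\le wd(z/2)^{j/(j-1)}$, because $j/(j-1)\le2$.

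*Congestion.* Fix an object. Let $Z_i$ count its transactions first covered by stage $i$, so that $0\le Z_i\le d$. Let $F_i$ be the event that more than $\Delta/2$ of its transactions remain after stage $i$. On $F_{i-1}$, the conditional expectation of $Z_i$ is at least $\theta\Delta/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, on that event

$$\mathbb E\big[e^{-Z_i/d}\mid\text{earlier stages}\big]\le e^{-\theta\Delta/(4d)}.$$

The events $F_i$ are decreasing, so induction gives

$$\mathbb E\big[\mathbf 1_{F_m}e^{-(Z_1+\dots+Z_m)/d}\big]\le e^{-m\theta\Delta/(4d)}\le e^{-\Delta/d}.$$

On $F_m$ we have $\sum_iZ_i<\Delta/2$. Hence $\Pr[F_m]\le e^{-\Delta/(2d)}=e^{-z/(2j)}\le s^{-2}$. A union bound over the objects gives total failure probability at most $0.08+1/s<1/2$, which proves the claim.

Redraw the $m$ stages until they succeed, and repeat on the remainder with $z/2$ in place of $z$. After $O(z)$ accepted stages in total, the remainder is $(j,z')$-light for some $z'<4j\log s$. Lemma 4.2 covers it with at most $z'+(z')^{j/(j-1)}+1$ stages. If $z<4j\log s$ initially, only this last step is needed. ∎

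We next combine transactions of different sizes without losing a factor that depends on $k$.

**Lemma 4.4.** *There is an absolute constant $c_1\ge1$ such that, for every $n\ge\log^2s$, any batch of congestion $\Delta\le nd\,R(nd)$ can be covered by at most $c_1n$ stages.*

*Proof.* By (1),

$$\kappa\Delta\le nd,\qquad \frac{s\Delta}{j}\le wd\,n^{j/(j-1)}\quad(2\le j\le k).\tag{3}$$

Put $J=\min\{\lfloor\kappa\rfloor,\,1+\lfloor\log n\rfloor\}$, which is at least 2. We divide the batch by size.

**Case 1: size 1.** The identity placement covers these transactions in $\lceil\Delta/d\rceil=O(n)$ stages.

**Case 2: size greater than $J$.** Such transactions exist only if $J<k$, and there are at most $s\Delta/(J+1)$ of them. If $J=\lfloor\kappa\rfloor$, then $\kappa=\sqrt s$, and their number is at most $\kappa\Delta\le nd$. Otherwise $n^{1/J}\le2$, and (3) with $j=J+1$ bounds their number by $2wnd$. Lemma 4.2 applies with $\chi\le2\kappa\Delta\le2nd$ and gives $O(n)$ stages.

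**Case 3: sizes $2,\dots,J$.** Let $j$ range over the numbers $J,\lfloor J/2\rfloor,\lfloor J/4\rfloor,\dots$ that are at least 2. Their sum is at most $2J$. Class $j$ consists of the $N_j$ transactions with size in $(\lfloor j/2\rfloor,j]$.

Put $u_j=jN_j/(2s\Delta)$. Counting accesses gives $\sum_ju_j\le1$, and (3) gives $N_j\le2u_jwd\,n^{j/(j-1)}$. Class $j$ is therefore $(j,z_j)$-light for

$$z_j=\left\lceil j\Delta/d+2n\,u_j^{(j-1)/j}\right\rceil .$$

For $u\in[0,1]$ we have $u^{(j-1)/j}\le2u+2^{1-j}$, as is seen by comparing $u$ with $2^{-j}$. Hence

$$\sum_jz_j\le2J\Delta/d+6n+J=O(n).$$

It remains to sum the additive terms in Lemma 4.3. For $j=2$ the term is $64\log^2s\le64n$. For $j\ge3$ it is at most $16j(\log s)^{3/2}\le16jn^{3/4}$. The latter terms sum to at most $32(1+\log n)n^{3/4}=O(n)$. ∎

**Lemma 4.5.** *Let $L\ge3d$. If every epoch whose batch has congestion at most $\rho L+b$ lasts at most $L/3$ rounds, then the latency is at most $L$.*

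*Proof.* We use induction over epochs. The access sets in a batch reach the coordinator during the preceding epoch, or in a single round if the coordinator was idle. The transactions were thus injected within $L/3+d\le L$ consecutive rounds. Their congestion is at most $\rho L+b$, so the new epoch also lasts at most $L/3$ rounds.

A transaction needs at most $d$ rounds to reach the coordinator, waits for at most one epoch, and commits in the next. The total is at most $d+2L/3\le L$. ∎

**Theorem 4.6 (Stability with bounded capacity).** *There are absolute constants $c,C>0$ such that Algorithm 1 has latency at most $L$ whenever*

$$L\ge Cd\log^2s\qquad\text{and}\qquad\rho+b/L\le cR(L).$$

*This holds on every network with delays at most $d$. Each shard executes at most $w$ transactions per round and is accessed by at most $\rho L+b$ pending transactions.*

*Proof.* Once all shards have finished a stage, they finish the next within $3d$ rounds: $d$ to send, $d$ to execute and $d$ to return. Including the plan and the acknowledgments, an epoch with parameter $n$ lasts at most $(3c_1n+2)d$ rounds.

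Let $c_2=3(3c_1+2)$, $C\ge2c_2$ and $c=1/(2c_2)^2$. The integer $n^*=\lfloor L/(c_2d)\rfloor$ satisfies $n^*\ge L/(2c_2d)\ge\log^2s$. By (2),

$$n^*d\,R(n^*d)\ge cL\,R(L)\ge\rho L+b.$$

A batch of congestion at most $\rho L+b$ therefore receives a parameter $n\le n^*$, and its epoch lasts at most $L/3$ rounds. Lemma 4.5 gives the latency bound, and with it the queue bound. The capacity bound holds by the definition of a stage. ∎

**Theorem 4.7.** *Algorithm 1 is safe and live under arbitrary finite message delays.*

*Proof.* Order the transactions by epoch, then by stage, then by the index $t$ of their set $Y_t$. Transactions that tie do not conflict. Each object has one holder at a time and is updated in this order, so the ledgers agree with a serial execution. Every step waits only for an earlier step of the same stage or for an earlier stage. Hence every epoch ends. ∎

Although planning is not charged, it takes expected time polynomial in $s$, $d$ and the batch size. Step 1 of Algorithm 2 samples the hard-core model on the conflict graph. Guo, Jerrum and Liu [16] do this exactly, in expected polynomial time, for maximum degree $\Gamma$ and $q\le1/(2\sqrt e\,\Gamma-1)$. Our choice satisfies $q\le1/(6\Gamma)$. Each group of stages is checked before use, so randomness does not affect the guarantees.

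## 5 Limits on the Stable Injection Rate

**High-level Idea.** Within $d$ rounds of the uniform network, a shard must itself execute all the recent transactions on which its work depends. We show that many transactions can finish under this restriction only if small sets of objects contain many of them. A random workload has no such sets until a large backlog has accumulated.

We work with a general delay metric and put

$$V(r)=\max_p|\{p':\delta(p',p)<r\}|.$$

In the uniform network, $V(d)=1$. All runs in this section obey (E1) and (E2).

### 5.1 Transactions Executed in a Short Window

Let $B$ be a set of transactions, taken in serial order. Call $T'$ an *ancestor* of $T$ in $B$, and $T$ a *descendant* of $T'$, if an increasing sequence in $B$ leads from $T'$ to $T$ with consecutive members conflicting. Every transaction is its own ancestor.

**Lemma 5.1.** *Let $B$ consist of the transactions whose first valid execution lies in a given window of $r$ rounds. Each has at most $wrV(r)$ ancestors in $B$.*

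*Proof.* Let the first valid execution of $T\in B$ be at shard $p$ in round $t$. Let $T'$ be an ancestor of $T$ in $B$. In the full serial order, a chain of immediate predecessors on objects leads from $T$ back to $T'$.

By (E2) and the triangle inequality, $T'$ has a valid execution at some shard $p'$ in a round $t'$ with $t'+\delta(p',p)\le t$. Since $T'\in B$, round $t'$ is not before the window. So it lies in the window, and $\delta(p',p)<r$. The shards this close to $p$ perform at most $wrV(r)$ executions in the window. ∎

For a set of transactions and a real $x>0$, let $E(x)$ be the largest number of them whose access sets all lie within one set of at most $x$ objects.

**Lemma 5.2.** *Suppose that each transaction of $B$ has at most $M$ ancestors in $B$. Then, for every $a>0$,*

$$|B|\le\frac{sM}{a}+2s\sum_{i\ge0}\frac{E(a/2^i)}{a/2^i}.$$

*Proof.* We delete transactions until none remain. Ancestors and descendants are always taken within the remaining set. Let $\mathrm{past}(T)$ be the set of objects accessed by ancestors of $T$. Define $\mathrm{fut}(T)$ in the same way from its descendants. Deletions can only shrink these sets.

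For an object $v$ that is still accessed, let $T_v$ be the last remaining transaction accessing it. Then $v\in\mathrm{fut}(T)$ exactly when $T$ is an ancestor of $T_v$. Therefore

$$\sum_T|\mathrm{fut}(T)|=\sum_v\#\{\text{ancestors of }T_v\}.\tag{4}$$

Initially the right side is at most $sM$. Delete the at most $sM/a$ transactions with $|\mathrm{fut}(T)|>a$.

Now suppose that every past has at most $x$ objects. The ancestors of $T_v$ have their access sets inside $\mathrm{past}(T_v)$, so the right side of (4) is at most $sE(x)$. Deleting at most $2sE(x)/x$ transactions then leaves every future with at most $x/2$ objects.

Reversing the serial order gives the symmetric statement. If every future has at most $x$ objects, then at most $2sE(x)/x$ deletions leave every past with at most $x/2$ objects.

Start from futures of size at most $a$, and apply the two statements alternately with $x=a,a/2,a/4,\dots$. Once the size bound falls below 1, no transaction remains. Summing the deletions proves the lemma. ∎

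### 5.2 The Adversary

A *$j$-layer* is a set of $\lfloor s/j\rfloor$ pairwise non-conflicting transactions of size $j$.

**Lemma 5.3.** *Let $2\le j\le s$ and $n\ge1$, and put $x_i=s/(2^in^{1/(j-1)})$. For every integer $\Delta\ge1$ there are $\Delta$ $j$-layers, with $N=\Delta\lfloor s/j\rfloor$ transactions in total, such that for all integers $i\ge1$,*

$$\frac{E(x_i)}{x_i}\le\frac{eN}{sn}\,2^{-i/2}+\frac{4\log s}{i(j-1)}.\tag{5}$$

*Moreover, $E(x_i)=0$ when $x_i<2$.*

*Proof.* Form each layer from consecutive blocks of an independent random permutation of $[s]$. The last assertion holds because $j\ge2$.

Fix $i$ with $x_i\ge2$ and a set $U$ of $\lfloor x_i\rfloor$ objects. Let $y$ be the least integer greater than $x_i$ times the right side of (5). Each permutation samples objects without replacement, so $y$ specified transactions all lie in $U$ with probability at most $(x_i/s)^{jy}$. Also

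$$N(x_i/s)^j=x_i\,\frac N{sn}\,2^{-i(j-1)}.$$

The probability that $U$ contains at least $y$ transactions is therefore at most

$$\left(\frac{eN(x_i/s)^j}{y}\right)^y\le\left(2^{\,i/2-i(j-1)}\right)^y\le2^{-i(j-1)y/2}\le s^{-2x_i}.$$

The first inequality uses the first term of (5), and the last uses the second term. There are at most $s^{x_i}$ sets $U$ and at most $\log s$ relevant values of $i$. The total failure probability is at most $s^{-2}\log s<1$. ∎

In the next two lemmas, the adversary uses a fixed injection pattern in rounds $1,\dots,L$. A run *keeps up* if at least half of these transactions commit by round $2L$. Every run with latency at most $L$ keeps up. We write $\sigma=\rho+b/L$.

**Lemma 5.4.** *Let $2\le j\le k$ and let $L\ge r\ge1$ be integers. Put $n=L/r$ and define $x_i$ as above. There is an admissible injection pattern such that, if any run keeps up, then for every integer $\ell\ge16$,*

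$$\sigma\le48\cdot2^\ell\,\frac{jwV(r)}s\,n^{1/(j-1)}+\frac{768\log s}{r}\sum_{i\ge\ell,\ x_i\ge2}\frac1i.\tag{6}$$

*Proof.* Take $\Delta=\lfloor\rho L+b\rfloor$ layers from Lemma 5.3. Inject them so that exactly $\lfloor\rho t+b\rfloor$ have arrived by round $t$, for $1\le t\le L$. Any $t$ consecutive rounds then receive at most $\rho t+b$ layers, so the pattern is admissible. It contains $N\ge\sigma Ls/(4j)$ transactions.

The first $2L$ rounds are covered by at most $3n$ windows of length $r$. If the run keeps up, then by (E1) some window contains the first valid executions of at least $N/(6n)$ transactions. Apply Lemma 5.1, and then Lemma 5.2 with $a=x_\ell$. Since (5) also holds for any subset of the transactions,

$$\frac N{6n}\le2^\ell n^{1/(j-1)}wrV(r)+\frac{2eN}n\sum_{i\ge\ell}2^{-i/2}+\frac{8s\log s}{j-1}\sum_{i\ge\ell,\ x_i\ge2}\frac1i .$$

For $\ell\ge16$, the middle term is at most $N/(12n)$. Subtract it, and use $N/(12n)\ge\sigma rs/(48j)$ and $j/(j-1)\le2$. This gives (6). ∎

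For $\ell=16$, the sum in (6) is at most $\log\log s$, because $x_i\ge2$ implies $i\le\log s$.

The first term of $R(L)$ comes from the construction of [5, 1], which we restate with burstiness.

**Lemma 5.5.** *There is an admissible injection pattern such that, if any run keeps up, then $\sigma\le16/\kappa$.*

*Proof.* Put $\nu=\lfloor\kappa\rfloor$. Identify $\nu(\nu+1)/2\le s$ objects with the edges of a complete graph on $\nu+1$ vertices. A *family* has one transaction per vertex, accessing the $\nu$ incident edges. Its congestion is 2.

Inject $\lfloor(\rho t+b)/2\rfloor$ families by round $t$. This is admissible because $b\ge2$. At least $\sigma L/4$ families arrive, containing at least $\kappa\sigma L/4$ transactions.

All these transactions conflict pairwise. By (E2), their first valid executions occupy distinct rounds. Keeping up therefore requires $\kappa\sigma L/8\le2L$. ∎

### 5.3 The Trade-off

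**Theorem 5.6 (Limit on the rate).** *There is an absolute constant $C$ with the following property. On the uniform network, let $L\ge d$ be an integer and suppose that*

$$\rho+\frac bL>C\left(R(L)+\frac{\log s\log\log s}{d}\right).$$

*Then there is a fixed admissible injection pattern on which every run with capacity $w$ that obeys (E1) and (E2) has latency greater than $L$. After round $2L$, some shard is accessed by at least $(\rho L+b)/8$ pending transactions.*

*Proof.* Take $C\ge48\cdot2^{16}$. If $R(L)=1/\kappa$, use Lemma 5.5. Otherwise use Lemma 5.4 with $r=d$, $\ell=16$ and the value of $j$ that attains the minimum in (1). In either case no run keeps up, so more than half of the transactions are pending after round $2L$.

In the pattern of Lemma 5.5, some access set then has more than $\sigma L/8$ pending copies. In the pattern of Lemma 5.4, the pending transactions make more than $jN/2\ge s\sigma L/8$ accesses to the $s$ shards. Both give the queue bound. ∎

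The pattern does not depend on the scheduler. The theorem therefore applies to randomized schedulers and to those that know all injections in advance. From now on, $c$ and $C$ are constants that satisfy both Theorem 4.6 and Theorem 5.6.

**Corollary 5.7 (Optimal latency).** *On the uniform network, let $b=2$ and*

$$\frac{2C\log s\log\log s}{d}\le\rho\le\frac c{2\kappa}.$$

*As $s\to\infty$, the least latency that a black-box scheduler can guarantee is:*

1. *$\Theta\big(d(\rho s/w)^{k-1}\big)$, if $k$ is fixed and $(\rho s/w)^{k-1}\ge\log^2s$;*
2. *$d\cdot2^{\Theta(\sqrt s)}$, if $w=1$, $k\ge\sqrt s$ and $\rho=\Theta(1/\sqrt s)$.*

*Proof.* Let $L$ be a guaranteed latency. Theorem 5.6, applied to $\max\{L,d\}$, gives

$$\max\{L,d\}\ge d\left(\frac{\rho s}{2Cjw}\right)^{j-1}\qquad(2\le j\le k).$$

Take $j=k$ in part 1 and $j=\lfloor\rho s/(4C)\rfloor$ in part 2. For large $s$ the right side exceeds $d$, which proves the lower bounds.

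For the upper bounds, note that $b/L\le\rho$ when $L\ge d$. By Theorem 4.6, it suffices to have $2\rho\le cR(L)$ and $L\ge Cd\log^2s$. Write $n=L/d$. In part 1, use $jn^{1/(j-1)}\ge2n^{1/(k-1)}$ and take $n$ to be a large constant times $(\rho s/w)^{k-1}$. In part 2, use $jn^{1/(j-1)}\ge\ln n$ and take $n=\lceil e^{\sqrt s}\rceil$. ∎

**Corollary 5.8 (Networks of polynomial growth).** *Fix $k$, and suppose that $V(r)\le r^{O(1)}$. If $w$ and $1/\rho$ are at most polylogarithmic in $s$, then every black-box scheduler has latency at least $s^{k-1}/\mathrm{polylog}(s)$.*

*Proof.* Let $L$ be a guaranteed latency, and put $r=\lceil1536\log s\log\log s/\rho\rceil$. Apply Lemma 5.4 to $L'=\max\{L,r\}$ with $j=k$ and $\ell=16$. The second term of (6) is at most $\rho/2$, so

$$L'\ge r\left(\frac{\rho s}{96\cdot2^{16}\,kwV(r)}\right)^{k-1}.$$

Both $r$ and $V(r)$ are polylogarithmic. For large $s$ the right side exceeds $r$, so $L'=L$. ∎

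## 6 The Low-Latency Regime

Some additive term is necessary in Theorem 5.6, because shards can save messages by repeating one another's executions. We now determine this gain when $wd(L/d)^{1/(k-1)}$ is polynomially smaller than $s$.

**Theorem 6.1.** *Fix $k\ge2$ and $\varepsilon>0$, and let $s$ be sufficiently large. On the uniform network, suppose that*

$$36\le\frac Ld\le\left(\frac{s^{1-\varepsilon}}{wd}\right)^{k-1}.$$

*Put $R_0=\min\{1,\log(2wd)/d\}$. There are constants $c',C'>0$, depending only on $k$ and $\varepsilon$, such that latency $L$ is achievable when $\rho+b/L\le c'R_0$. No black-box scheduler achieves it when $\rho+b/L>C'R_0$.*

*Proof.* **Limit.** Suppose that latency $L$ is achieved. Apply Lemma 5.4 with $j=k$, $r=d$, $n=L/d$ and

$$\ell=\left\lfloor\log\frac{s}{wd\,n^{1/(k-1)}}\right\rfloor\ge\max\left\{16,\ \frac\varepsilon2\log s\right\}.$$

The first term of (6) is at most $48k/d$. Since $x_\ell<2wd$, the sum has at most $\log(2wd)$ terms, each at most $1/\ell$. Hence

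$$\sigma\le\frac{48k}d+\frac{1536\log(2wd)}{\varepsilon d}.$$

Lemma 5.5 also gives $\sigma\le8$. Together these show that $\sigma=O(R_0)$.

**Scheduler.** Form epochs as in Algorithm 1, and let home shards broadcast their transactions. Color a batch of congestion $\Delta$ with at most $k\Delta$ colors, and serialize it by color. Process

$$h=\min\{d,\ 1+\lfloor\log_k(wd)\rfloor\}$$

consecutive colors at a time. For each such group, the shards first exchange their states. Shard $v$ then executes all ancestors, within the group, of the last transaction that accesses $v$. It appends the results of those that access $v$.

Trace these ancestors backwards from object $v$. Each color is conflict-free, so it multiplies the number of relevant objects by at most $k$. The $i$-th color from the end thus contributes at most $k^{i-1}$ transactions. Executing them takes at most

$$\sum_{i=1}^h\left\lceil\frac{k^{i-1}}w\right\rceil\le h+\frac{2k^{h-1}}w\le3d$$

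rounds. With the exchange of states, a group takes at most $4d$ rounds. An epoch therefore takes at most $4dk\Delta/h+6d$ rounds.

This is at most $L/3$ when $\Delta\le\sigma L$, $\sigma\le h/(24kd)$ and $L\ge36d$. Since $h/d=\Theta(R_0)$ for fixed $k$, Lemma 4.5 completes the proof. ∎

## 7 Conclusions

Bounded execution capacity is compatible with a stable rate of order $1/\min\{k,\sqrt s\}$, but it has a cost in latency. For black-box transactions under uniform delay, and for $L\ge Cd\log^2s$, the function $R(L)$ describes that cost up to absolute constants and an additive $O(\log s\log\log s/d)$ in the rate. We have not tried to optimize the constants.

Three questions remain open. First, the additive term is determined only in the range of Theorem 6.1, and a matching scheduler for each non-uniform network is not known. Second, our scheduler distributes execution but plans centrally, so it is natural to charge for planning and bandwidth as well. Third, the limits do not cover schedulers that exploit commutativity or predictable outcomes, as may be possible for simple payments. It would be useful to know which transaction languages escape the exponent $k-1$.
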